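# A Direct Proof of the Generalization Error Bound for Label-Specific Multi-View Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li et al. on Theory-Driven Label-Specific Representation (TDLSR) bounds the generalization error by a reconstruction term, a conditional mutual information term and two remainders. Its proof uses typical sets, multinomial concentration and a four-part risk decomposition. We show that none of these is needed. Once the reconstruction term is subtracted, the error is exactly the sampling error of one bounded random variable, and one exponential-moment estimate gives a stronger inequality. This proves the stated bound for all numbers of samples, views and labels. It also recovers the explicit constants of the original appendix, up to a threshold on the fusion weights beyond which they are false. Finally, we prove a precise form of the accompanying claim that the bound tightens during optimization, and show that its literal form fails.

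## 1 Introduction

A multi-view multi-label classifier combines several descriptions of an object to predict several labels at once. TDLSR [8] encodes each view into a shared and a specific representation, predicts from each view, and fuses the predictions with weights that reflect reconstruction quality. Its main guarantee [8, Theorem 3] bounds the difference between the expected and empirical risks of the fused predictor.

This guarantee belongs to a line of information bottleneck bounds. Kawaguchi et al. [6] combined a typical set of representations with the multinomial inequality of [7]. Wen et al. [9] carried the method over to multiple views, and Li et al. [8] added multiple labels and weighted fusion. Hafez-Kolahi et al. [4] showed that compression alone does not control an encoder fitted to the training sample.

The only proof of the TDLSR bound that we know is the original one [8, Eqs. (37)–(67)]. It has three stages. (i) A typical set is built for each label by McDiarmid's inequality. (ii) The error is split into four parts, two of which require multinomial concentration and union bounds. (iii) The size of the typical set is converted into mutual information under an assumption of complete feature separation. We remove all three stages. Our contributions are as follows:

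- We derive the bound from one identity and Hoeffding's inequality [5], whose short proof we include. The only fact about information used in this derivation is its nonnegativity.
- We obtain a stronger bound, with no information term and no remainders. It also covers predictors trained within a finite class.
- We show by examples why the explicit constants, the dependence on the sample and the tightening claim need the qualifications we give them.

The tools are classical. The proof of Hoeffding's inequality is the textbook one [2], and the extension to finite classes is the usual Occam argument [1]. The closest precedent is the output-layer case of [6, Theorem 2], which also has Hoeffding form and no representation term. Our observation is that such an estimate already implies the entire inequality of [8].

## 2 Method

In this section, we fix the setting, reduce the error to a single average, and state the results.

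### 2.1 Problem definition

An example is a triple $\xi=(\mathbf X,\mathbf Q,\mathbf Y)$ consisting of $V$ recovered views $\mathbf X^{(v)}$, fusion weights $Q^{(v)}\ge0$ and $C$ binary labels $Y^c$. The dataset $D$ consists of $N$ independent copies $\xi_1,\dots,\xi_N$, and we write $\hat{\mathbb E}h=\frac1N\sum_i h(\xi_i)$. Encoders produce discrete representations $(\mathbf S^{(v)},\mathbf O^{(v)})=\phi^{(v)}(\mathbf X^{(v)})$, whose collection is $\mathbf R$. Heads produce the scores $f_c(\mathbf X^{(v)})=\psi_c(\mathbf S^{(v)},\mathbf O^{(v)})$.

For a loss $\ell\ge0$, define the fused loss and the view-wise loss by

$$
F(\xi)=\frac1C\sum_{c=1}^C\ell\Big(\sum_{v=1}^VQ^{(v)}f_c(\mathbf X^{(v)}),Y^c\Big),\qquad
L(\xi)=\frac1C\sum_{c=1}^C\sum_{v=1}^VQ^{(v)}\ell\big(f_c(\mathbf X^{(v)}),Y^c\big).
$$

The two risks and the reconstruction term [8, Eq. (65)] are

$$
R(f)=\mathbb EF,\qquad \hat R_D(f)=\hat{\mathbb E}F,\qquad
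\overline{\mathrm{gen}}_{rec}=\mathbb E(F-L)-\hat{\mathbb E}(F-L). \tag{1}
$$

We also set

$$
M=\max_c\sup_\xi\sum_{v}Q^{(v)}\ell\big(f_c(\mathbf X^{(v)}),Y^c\big),\qquad
\mathcal I=\sum_{c,v}I(\mathbf X^{(v)};\mathbf S^{(v)},\mathbf O^{(v)}\mid Y^c).
$$

As in [8], the risk is finite and $M$, denoted there by $\mathcal S_{x,y}$, is treated as a finite constant. Logarithms are natural.

**Conventions.** Definition (1) resolves two inconsistencies in [8]. First, we average over labels on both the population and the empirical side. Eqs. (46) and (65) of [8] omit $1/C$ on the population side, which would give a gap of $C-1$ for the constant loss $\ell\equiv1$. Second, we use the difference $F-L$, as in Eqs. (45) and (47) of [8], although its Eq. (43) has the opposite sign. Remark 1 covers that sign too.

**Independence.** The original proof needs the examples to be independent and $f$ to be fixed independently of $D$. Its Eqs. (51)–(53) apply a multinomial inequality for fixed coefficients, with the losses of $f$ as the coefficients. We include this case and also allow $f$ to be selected from a finite class.

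### 2.2 Reduction to a Single Average

The fused loss cancels in (1), leaving

$$
R(f)-\hat R_D(f)-\overline{\mathrm{gen}}_{rec}=\mathbb EL-\hat{\mathbb E}L,\qquad 0\le L\le M. \tag{2}
$$

The original proof estimates this difference by sorting examples according to their representations, and entropy enters through a union bound over the resulting cells. But $\hat{\mathbb E}L$ is already an average of $N$ independent bounded variables, whatever the dependence among the views and labels of one example. It can therefore be estimated directly.

### 2.3 Theoretical Results

The proofs are in Appendix A.

**Theorem 1. (Information-Free Bound.)** *Let $\mathcal H$ be a finite set of predictors fixed independently of $D$, and let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies, with $M=M(f)$,*

$$
R(f)-\hat R_D(f)\le\overline{\mathrm{gen}}_{rec}+M\sqrt{\frac{\log(|\mathcal H|/\delta)}{2N}}. \tag{3}
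$$

Theorem 3 of [8] asserts that, with probability at least $1-\delta$,

$$
R(f)-\hat R_D(f)\le\frac{\tilde{\mathcal K}_1}{\sqrt{NV}}+\frac{\tilde{\mathcal K}_2}{N^{3/4}V^{1/4}}+\overline{\mathrm{gen}}_{rec}
+\tilde{\mathcal K}_3\sqrt{\frac{\mathcal I+\sum_{c=1}^C\tilde{\mathcal K}_4}{NC}}, \tag{4}
$$

where $\tilde{\mathcal K}_1,\tilde{\mathcal K}_3=\mathcal O(C)$, $\tilde{\mathcal K}_2=\mathcal O(\sqrt C)$, and $\tilde{\mathcal K}_4=\tilde{\mathcal O}(1)$ as $N,V\to\infty$. The appendix of [8] proposes the explicit values

$$
\begin{aligned}
&\tilde{\mathcal K}_1=C\gamma M,\qquad
\tilde{\mathcal K}_2=2M_D\sqrt{C\gamma q\log(2/\delta)},\qquad
\tilde{\mathcal K}_3=4CM\sqrt q,\\
&\tilde{\mathcal K}_4=H(\mathbf R\mid Y^c,\mathbf X^{(1)})+c_\phi\sqrt{\tfrac d2\log(\sqrt{NV}/\gamma)}+\log(2/\delta).
\end{aligned} \tag{5}
$$

Here $0<\gamma\le\sqrt{NV}$, $q$ is the largest fusion weight in $D$, and $M_D\in[0,M]$ is defined like $M$ with the supremum restricted to $D$. The sensitivity $c_\phi\ge0$ is the largest change in the log-probability of a representation when one of the $d$ nuisance coordinates generating a view is altered.

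**Theorem 2. (Generalization Error Bound.)** *Fix $f$ and $0<\delta<1$. With probability at least $1-\delta$, both of the following hold.*

*(i) Inequality (4) holds with $\tilde{\mathcal K}_3=M/\sqrt2$, $\tilde{\mathcal K}_4=\log(1/\delta)$ and any $\tilde{\mathcal K}_1,\tilde{\mathcal K}_2\ge0$.*

*(ii) If $32C^2q\ge1$, inequality (4) holds with the constants (5).*

*Part (i) holds simultaneously for all $f$ in a fixed finite class $\mathcal H$ if we take $\tilde{\mathcal K}_4=\log(|\mathcal H|/\delta)$.*

Part (i) gives the inequality as stated in [8], with no restriction on $N$, $V$, $C$ or the weights. The last assertion covers heads trained on $D$ over fixed encoders. If each head is stored in $b$ bits, then $\log|\mathcal H|\le Cb\log2$, which does not depend on $N$ or $V$.

The condition in (ii) always holds for the confidence weights of TDLSR, since an observed view has weight $1$. If the weights are normalized to sum to $1$, then $q\ge1/V$, so $V\le32C^2$ suffices. Proposition 1 shows that the condition cannot be weakened.

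The theorem in [8] ends by saying that the bound tightens while the following problem [8, Eq. (16)] is optimized:

$$
\max\ \sum_vI(\mathbf S^{(v)};\mathbf X^{(v)})+\sum_v\sum_{u\ne v}\Big(I(\mathbf S^{(u)};\mathbf S^{(v)})-I(\mathbf O^{(u)};\mathbf O^{(v)})\Big)
\quad\text{s.t.}\quad\sum_vI(\mathbf S^{(v)};\mathbf O^{(v)})=0. \tag{6}
$$

The argument there assumes fixed representation entropies and has two steps: optimization increases the information about the labels, and this increase lowers the bound. The next theorem makes the second step precise. We do not prove monotonicity in the objective of (6), because it is false (Proposition 3).

**Theorem 3. (Tightening of the Bound.)** *Suppose that the constraint in (6) holds and that $H(\mathbf S^{(v)})=H(\mathbf O^{(v)})=H^0<\infty$ for all $v$. Then*

$$
\mathcal I=2CVH^0-\sum_{c,v}I(\mathbf S^{(v)},\mathbf O^{(v)};Y^c). \tag{7}
$$

*Hence, with its other quantities held fixed, the right side of (4) decreases as the total label information increases. Moreover, even without these hypotheses, Theorem 2 remains true when $\mathcal I$ is replaced by any nonnegative number.*

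In particular, one may substitute $H(\mathbf R)-I(\mathbf R;\mathbf Y)$, the expression used at the end of the original proof, or the infimum of $\mathcal I$ over all encoders. Any gain that optimization could bring to this term is thus already contained in (3).

## 3 Ablation of the Assumptions

We now remove the three qualifications one at a time. The examples, given in Appendix B, all use the squared loss and weights that sum to $1$.

**Proposition 1. (Sharpness of the Weight Condition.)** *Fix $C$, $V$, $\gamma>0$ and constant weights that sum to $1$ and whose maximum $q$ satisfies $32C^2q<1$. There are a distribution, a fixed $f$ and a $\delta\in(0,1)$ such that (4), with the constants (5), fails with probability greater than $\delta$ for all large $N$.*

**Proposition 2. (Failure under Unrestricted Training.)** *Let $C=1$ and $V=N^3$. There are a distribution and a rule for fitting the encoders to $D$ such that $M=q=1$ and $\mathcal I=\overline{\mathrm{gen}}_{rec}=0$, while $R(f)-\hat R_D(f)=1/2$ with probability at least $1-1/(2N)$. Thus (4) cannot hold for arbitrary trained predictors with constants polylogarithmic in $N$ and $V$.*

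**Proposition 3. (Failure of Monotonicity.)** *There are a distribution and two representations that satisfy the hypotheses of Theorem 3 with the same $H^0$ and have the following property. The first maximizes (6) at these entropies and the second does not, yet the right side of (4) is strictly larger for the first. This holds for both choices of constants in Theorem 2.*

## 4 Conclusion

The generalization error bound of TDLSR follows from the cancellation (2) and the concentration of one bounded average. The argument needs no typical sets, nuisance variables, convexity or feature separation, and it recovers the published constants up to their exact threshold of validity. For a fixed predictor the information term is unnecessary, while for freely trained encoders it is insufficient.

## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

*Proof.* Fix $f\in\mathcal H$. By (2), it suffices to bound $\mathbb EL-\hat{\mathbb E}L$. This vanishes if $M=0$, so assume $M>0$.

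Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(\mathbb EL-L)}$. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(\lambda)$ is the variance of $L$ under the law reweighted in proportion to $e^{-\lambda L}$. Since $|L-M/2|\le M/2$, this variance is at most $M^2/4$. Hence $\Lambda(\lambda)\le\lambda^2M^2/8$.

For $t>0$ and $\lambda=4t/M^2$, Markov's inequality and the independence of the examples give

$$
\mathbb P\big(\mathbb EL-\hat{\mathbb E}L>t\big)\le e^{-N\lambda t+N\Lambda(\lambda)}\le e^{-2Nt^2/M^2}.
$$

At $t=M\sqrt{\log(|\mathcal H|/\delta)/(2N)}$, the right side equals $\delta/|\mathcal H|$. Summing over $f\in\mathcal H$ proves (3). $\square$

### A.2 Proof of Theorem 2

*Proof.* Since $\tilde{\mathcal K}_1,\tilde{\mathcal K}_2,\mathcal I\ge0$, the right side of (4) is at least

$$
\overline{\mathrm{gen}}_{rec}+\tilde{\mathcal K}_3\sqrt{\min_c\tilde{\mathcal K}_4/N}.
$$

In (i), this is exactly the right side of (3), with $\mathcal H=\{f\}$ or with the given finite class. In (ii), we have $\tilde{\mathcal K}_4\ge\log(2/\delta)$ for every $c$, so

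$$
\tilde{\mathcal K}_3\sqrt{\frac{\min_c\tilde{\mathcal K}_4}{N}}
\ge\sqrt{32C^2q}\;M\sqrt{\frac{\log(2/\delta)}{2N}}
\ge M\sqrt{\frac{\log(1/\delta)}{2N}}.
$$

These comparisons hold sample by sample, so $q$ and $M_D$ may depend on $D$. Thus (4) holds on the event of Theorem 1. $\square$

### A.3 Proof of Theorem 3

*Proof.* We use the standard splitting of representation information into a predictive and a superfluous part, as in [3]. Since $\mathbf Z=(\mathbf S^{(v)},\mathbf O^{(v)})$ is a function of $\mathbf X^{(v)}$,

$$
I(\mathbf X^{(v)};\mathbf Z\mid Y^c)=H(\mathbf Z\mid Y^c)=H(\mathbf Z)-I(\mathbf Z;Y^c).
$$

The constraint in (6) makes $\mathbf S^{(v)}$ and $\mathbf O^{(v)}$ independent, so $H(\mathbf Z)=2H^0$. Summing over $c$ and $v$ gives (7). The last assertion holds because Section A.2 uses no property of $\mathcal I$ other than $\mathcal I\ge0$. $\square$

## B Proofs of the Ablation Results

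These examples are not used in Appendix A. Throughout, $\ell(a,y)=(a-y)^2$ and labels lie in $\{0,1\}$.

### B.1 Proof of Proposition 1

*Proof.* Let all $C$ labels equal one fair bit $Y$. Take constant encoders and $f\equiv0$. Then $F=L=Y$, $M=1$, and

$$
\overline{\mathrm{gen}}_{rec}=\mathcal I=c_\phi=H(\mathbf R\mid Y^c,\mathbf X^{(1)})=0.
$$

Multiply (4) by $2\sqrt N$ and let $N\to\infty$. The left side is $2\sqrt N(1/2-\hat{\mathbb E}Y)$, which converges in law to a standard normal variable $G$ by the central limit theorem. Since $M_D\le1$, the right side converges uniformly in $D$ to

$$
t_\delta=2C\gamma/\sqrt V+8C\sqrt{q\log(2/\delta)}.
$$

The failure probability therefore tends to $\mathbb P(G>t_\delta)$. As $\delta\to0$,

$$
\log\mathbb P(G>t_\delta)\sim-t_\delta^2/2\sim32C^2q\log\delta.
$$

Since $32C^2q<1$, we have $\mathbb P(G>t_\delta)>\delta$ for all sufficiently small $\delta$. $\square$

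### B.2 Proof of Proposition 2

*Proof.* We adapt the idea of a memorizing encoder from [4]. Let $Y$ be a fair bit, and let $T$ be independent of $Y$ and uniform on $\{1,\dots,V\}$. Take constant views and $Q^{(v)}=\mathbf 1\{T=v\}$.

Given $D$, let $a_v$ be the label of the first example with $T_i=v$, or $0$ if there is none. Use the encoders $\phi^{(v)}\equiv(a_v,0)$ and the head $\psi(s,o)=s$. The fitted encoders are constant functions, so $\mathcal I=0$. Also $F=L=(a_T-Y)^2$, which gives $\overline{\mathrm{gen}}_{rec}=0$, $M=1$ and $R(f)=1/2$. Clearly $q=1$.

The indices $T_1,\dots,T_N$ are distinct with probability at least $1-\binom N2/N^3\ge1-1/(2N)$. On that event $\hat R_D(f)=0$. With polylogarithmic constants, however, the right side of (4) tends to $0$. $\square$

### B.3 Proof of Proposition 3

*Proof.* Let $V=2$ and $C=1$, with equal weights and the zero head. For independent fair bits $A,B_1,B_2$, set

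$$
\mathbf X^{(1)}=\mathbf X^{(2)}=(A,B_1,B_2),\qquad Y=A\oplus B_1\oplus B_2.
$$

Compare the representations

$$
\text{(a)}\ \ (\mathbf S^{(v)},\mathbf O^{(v)})=(A,B_v),\qquad
\text{(b)}\ \ (\mathbf S^{(v)},\mathbf O^{(v)})=(A,B_1\oplus B_2).
$$

Both satisfy the hypotheses of Theorem 3 with $H^0=\log2$. At these entropies the objective of (6) is at most $4\log2$, since each of its four positive terms is at most $H^0$. Representation (a) attains $4\log2$, whereas (b) gives $2\log2$.

In (a), each pair $(\mathbf S^{(v)},\mathbf O^{(v)})$ is independent of $Y$, so (7) gives $\mathcal I=4\log2$. In (b), each pair determines $Y$, so $\mathcal I=2\log2$.

All other quantities in (4) agree. The predictions are identical, with $M=1$. The first view determines $\mathbf R$, so $H(\mathbf R\mid Y,\mathbf X^{(1)})=0$. Every representation is uniform on its support, with or without conditioning on $Y$, so $c_\phi=0$. Hence the bound is strictly larger at the maximizer (a). $\square$
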